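\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dstar}{d^\star}
\newcommand{\Exact}{\mathsf{Exact}}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spanop}{span}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Wstar}{\dir(\X^\star(\C))}

\title{Certifying Compressed Linear and Integer Programs\\ Using One Exponential Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

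\begin{document}
\maketitle

\begin{abstract}
We revisit the guarantee of Ye and Bennouna for compressing a repeatedly solved linear program (LP) or integer program (IP). Their method learns an affine slice from $n$ sampled costs. Their main theorem states that, with confidence $1-\delta$, the slice misses an optimizer of a new cost with probability at most $\frac4n(6|T_n|+\log(e/\delta))$, where $|T_n|$ counts the samples that enlarged the slice. The existing proof rests on the generalization theory of stable sample compression. We give a self-contained proof whose probabilistic part is one conditional expectation followed by Markov's inequality. It yields the smaller bound $\frac2n(|T_n|\log 2+\log(1/\delta))$, needs no tie-breaking rule, and also covers estimated priors and IPs.
\end{abstract}

\section{Introduction}

In routing, scheduling, and power dispatch, one optimization model is often solved for a long stream of objectives. Consider
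\begin{equation}
\label{eq:lp}
    \min_{x\in\X}c^\top x,
\end{equation}
where $\X\subseteq\RR^d$ is fixed and the cost $c$ is random. If the optimizers usually lie in a low-dimensional affine slice, then later instances can be solved inside that slice with fewer variables.

\citet{yb} learn such a slice by scanning $n$ i.i.d.\ costs and enlarging the slice whenever it misses an optimizer. Let $T_n$ index the \emph{hard} samples, those that cause an enlargement. Their main result (Theorem~5) shows that, with probability at least $1-\delta$ over the sample,
\begin{equation}
\label{eq:old}
    \PP_c[\text{the slice misses an optimizer for }c]
    \le \frac4n\bigl(6|T_n|+\log(e/\delta)\bigr).
\end{equation}
The difficulty is that \eqref{eq:old} has no factor $\log n$ and involves the observed count $|T_n|$. Both features are imported from a general theorem on stable sample compression. This leads to the following question.

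\begin{quote}
Can the certificate \eqref{eq:old} be derived directly from the way the slice grows, without any generalization theorem?
\end{quote}

We show that two facts suffice. The failure probability of the slice never increases, and it equals the probability that the next sample is hard.

\subsection{Our contributions}

\begin{enumerate}[leftmargin=1.4em,itemsep=2pt,topsep=2pt]
\item \textbf{A direct proof of the fast-rate certificate.}
If $p_n$ is the final failure probability, a one-line induction gives $\EE[2^{-|T_n|}e^{np_n/2}]\le1$ (Lemma~\ref{lem:nested}). Markov's inequality then gives \eqref{eq:old}, with the coefficient of $|T_n|/n$ reduced from $24$ to $2\log2<1.39$. We prove every other assertion of the theorem as well (Theorem~\ref{thm:main}).

\item \textbf{Estimated priors and IPs from the same inequality.}
The lemma also gives Theorems~7 and~16 of \citet{yb} with the smaller constants (Theorem~\ref{thm:prior} and Corollary~\ref{cor:ip}). When costs are filtered through an estimated prior, our bound has the total sample size in its denominator, in place of the retained sample size.
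\end{enumerate}

\subsection{Related work}

\paragraph{Learning decision-relevant subspaces.}
\citet{bennouna} identify the span of differences of reachable optimizers as the subspace that governs optimal decisions. \citet{yao} learn directions in it from samples, and \citet{yb} turn such directions into exact reduced programs. The algorithm studied here is theirs. So are its elementary deterministic properties (their Lemmas~8--11), which we reprove in condensed form. Our contribution is the probabilistic argument.

\paragraph{Certificates from stable compression.}
The only earlier proof of \eqref{eq:old} that we know has four stages. \citet{yb} first show that, under deterministic tie-breaking, deleting non-hard samples does not change the output. They then encode the learner as a compression scheme for binary classification, in order to apply \citet[Corollary~11]{hk}. That corollary contains the other two stages. One is the theorem of \citet{bhmz} for a fixed compression size $k$, proved by cutting the sample into $2k$ blocks and taking a union bound over $\binom{2k}{k}$ subsamples. The other is a second union bound over $k$, followed by numerical estimates. Lemma~\ref{lem:nested} replaces all four stages.

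\paragraph{Monotone errors and online-to-batch conversion.}
The idea that nested error regions remove logarithmic factors appears in \citet{hanneke}, whose bounds also assume a finite VC dimension or a sample compression representation. Comparing a count of events with their conditional probabilities through an exponential moment is classical \citep{freedman}. Such comparisons underlie the online-to-batch conversions of \citet{littlestone} and \citet{acsz}, which control the average risk of a sequence of predictors. Lemma~\ref{lem:nested} combines these two ideas, and we do not claim it as a new concentration principle. Nesting lets us put the current failure probability itself in the exponent, so no average of risks and no separate martingale inequality is needed.

Appendix~\ref{app:related} discusses further connections.

\section{Preliminaries}

We follow the notation of \citet{yb}, and all logarithms are natural. Let $\X=\{x\in\RR^d:Ax\le b\}$ be a nonempty polytope. IPs are treated in Appendix~\ref{app:ip}. Costs have law $P_c$ and lie almost surely in a prior set $\C\subseteq\RR^d$, which need not be convex. Write $\X^\star(c):=\argmin_{x\in\X}c^\top x$ and $\X^\star(\C):=\bigcup_{c\in\C}\X^\star(c)$. The decision-relevant subspace and its dimension are
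\[
    \Wstar:=\spanop\{x-x':x,x'\in\X^\star(\C)\},
    \qquad
    \dstar:=\dim\Wstar .
\]
Given an anchor $x_0\in\X$ and a matrix $U\in\RR^{d\times r}$, the substitution $x=x_0+Uz$ turns \eqref{eq:lp} into an LP in $r$ variables. We write $\Exact(U,x_0,c)$ when the solutions of this LP lift to the whole original optimizer set:
\[
    \X^\star(c)=\Bigl\{x_0+Uz:\ z\in\argmin_{w:\,x_0+Uw\in\X}(U^\top c)^\top w\Bigr\}.
\]

\section{Compression Certificates via Nested Failure Sets}

\subsection{A fast rate from nested failure sets}
\label{subsec:nested}

We begin with the probabilistic statement, which involves no optimization. In our applications, $B_i$ is the set of costs on which the learner fails after $i$ samples. The proofs for this section are in Appendix~\ref{app:proofs}.

\begin{lemma}[Nested failure sets]
\label{lem:nested}
Let $c_1,\ldots,c_n$ be i.i.d.\ with law $P_c$, where $n\ge1$. Let $B_0\supseteq B_1\supseteq\cdots\supseteq B_n$ be sets of costs such that $1\{c\in B_i\}$ is a measurable function of $(c_1,\ldots,c_i,c)$. Put
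\[
    p_i:=P_c(B_i),
    \qquad
    t_i:=\bigl|\{1\le j\le i:c_j\in B_{j-1}\}\bigr|.
\]
Then $\EE[2^{-t_n}e^{np_n/2}]\le1$. Hence, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:nested}
    p_n\le\frac2n\bigl(t_n\log2+\log(1/\delta)\bigr).
\end{equation}
\end{lemma}

The two factors in $2^{-t_i}e^{ip_i/2}$ offset each other. When the failure probability is $p$, one more sample multiplies the first factor by $1-p/2$ on average and the second by at most $e^{p/2}$.

\subsection{Certifying exact compression from samples}
\label{subsec:learning}

Algorithm~\ref{alg:learn} restates the learner of \citet{yb}. We omit their requirement that choices be made deterministically, since the proof never reruns the algorithm. Each evaluation of the while-condition is called a \emph{containment test}.

\begin{algorithm}[ht]
\caption{The LP compression learner of \citet{yb}}
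\label{alg:learn}
\begin{algorithmic}[1]
\Require Polytope $\X$, anchor $x_0\in\X^\star(\C)$, costs $c_1,\ldots,c_n$.
\State Let $U_0$ have no columns and let $T_n\gets\emptyset$.
\For{$i=1,\ldots,n$}
    \State $U_i\gets U_{i-1}$.
    \While{$\X^\star(c_i)\nsubseteq x_0+\range(U_i)$}
        \State Take any vertex $x$ of $\X^\star(c_i)$ outside $x_0+\range(U_i)$.
        \State Append the column $x-x_0$ to $U_i$ and put $i$ in $T_n$.
    \EndWhile
\EndFor
\State \Return $(U_n,T_n)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Certificate and running time]
\label{thm:main}
Let $c_1,\ldots,c_n$ be i.i.d.\ with law $P_c$, where $n\ge1$, and let $x_0\in\X^\star(\C)$ be independent of them. Algorithm~\ref{alg:learn} terminates and has the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em,itemsep=2pt]
\item We have $\range(U_n)\subseteq\Wstar$ and $|T_n|\le\rank(U_n)\le\dstar$, and $\Exact(U_n,x_0,c_i)$ holds for all $i\le n$.
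\item For each $\delta\in(0,1)$, with probability at least $1-\delta$ over the training costs,
\begin{equation}
\label{eq:new}
    \PP_{c\sim P_c}[\Exact(U_n,x_0,c)]
    \ge1-\frac2n\Bigl(|T_n|\log2+\log\frac1\delta\Bigr)
    \ge1-\frac2n\Bigl(\dstar\log2+\log\frac1\delta\Bigr).
\end{equation}
\item There are at most $n+\dstar$ containment tests. At rank $r$, a test takes at most $1+2(d-r)$ LP solves, which also supply the new vertex if one is needed. The running time is therefore polynomial given an LP oracle.
\end{enumerate}
\end{theorem}

Since $2\log2<24$ and $2\log(1/\delta)<4\log(e/\delta)$, this contains Theorem~5 of \citet{yb}. For example, take $n=512$, $|T_n|=19$, and $\delta=0.05$. The failure bound \eqref{eq:old} is then about $0.92$, while that in \eqref{eq:new} is below $0.064$.

\paragraph{Stopping when the certificate is good enough.}
The proof of Lemma~\ref{lem:nested} shows that $Z_i=2^{-t_i}e^{ip_i/2}$ is a nonnegative supermartingale with $Z_0=1$. Every such process satisfies $\PP[\sup_iZ_i>1/\delta]\le\delta$ \citep{ville}. Using this in place of Markov's inequality, \eqref{eq:new} holds for all $n\ge1$ simultaneously with probability at least $1-\delta$. One may therefore keep sampling until the certificate reaches a target. The other results do not use this remark.

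\subsection{Discarding costs outside an estimated prior}
\label{subsec:prior}

To obtain a smaller slice, \citet{yb} train only on costs that fall in a high-probability region. A measurable set $\widehat\C$ computed from a pilot sample is a \emph{$(\rho,\delta_0)$-estimated prior} if $P_c(c\notin\widehat\C)\le\rho$ with probability at least $1-\delta_0$ over the pilot. Pick an anchor $\widehat x_0\in\X^\star(\widehat\C)$ and let $\widehat d_\star:=\dim\dir(\X^\star(\widehat\C))$. Then draw $n\ge1$ i.i.d.\ costs, independent of the pilot and the anchor. Let $\widehat U$ be the output of Algorithm~\ref{alg:learn} on the $\hat n$ draws that lie in $\widehat\C$.

\begin{theorem}[Certificate under an estimated prior]
\label{thm:prior}
For each $\delta_1\in(0,1)$, with probability at least $1-\delta_0-\delta_1$ over the pilot and the training costs,
\[
    \PP_{c\sim P_c}[\Exact(\widehat U,\widehat x_0,c)]
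    \ge1-\rho-\frac2n\bigl(\widehat d_\star\log2+\log(1/\delta_1)\bigr).
\]
\end{theorem}

Theorem~7 of \citet{yb} has $\frac4{\hat n}(6\widehat d_\star+\log(e/\delta_1))$ as its last term and assumes $\hat n\ge1$. It follows because $\hat n\le n$. Their distribution-free choice of $\widehat\C$ is verified in Appendix~\ref{app:proof-prior}.

\section{Conclusion}

We proved the exact-compression certificate of \citet{yb} from a single exponential moment, with smaller constants and fewer assumptions. Geometry is needed only to describe the failure sets, to bound the number of hard samples, and to implement the tests. The rate $1/n$ comes from the nesting of the failure sets, so the same argument applies to any learner whose updates never break an instance it already handles. It does not replace stable compression for learners without this property.

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{freedman}
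D.~Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product.
\emph{Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\appendix

\section{Additional Related Work}
\label{app:related}

\paragraph{The closure algorithm.}
Algorithm~\ref{alg:learn} computes an affine hull, so it is a set-valued version of the closure algorithm for intersection-closed classes \citep{hsw}. \citet{darnstadt} and \citet{hanneke} prove optimal-order bounds for the closure algorithm in terms of the VC dimension. The certificate \eqref{eq:old} instead uses the observed number of hard samples.

\paragraph{Scenario optimization.}
\citet{cg} and \citet{calafiore} obtain sharp relations between risk and compression size, and we make no claim that our constants are optimal. Their frameworks concern compression rules that ignore the order of the sample, whereas $T_n$ depends on that order.

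\section{Deferred proofs}
\label{app:proofs}

\subsection{Proofs for Subsection~\ref{subsec:nested}}

\begin{proof}[Proof of Lemma~\ref{lem:nested}]
Let $Z_i:=2^{-t_i}e^{ip_i/2}$, so that $Z_0=1$. Given $c_1,\ldots,c_{i-1}$, the increment $t_i-t_{i-1}$ is $1$ with probability $p_{i-1}$ and $0$ otherwise. Using $p_i\le p_{i-1}$ and then $1-u\le e^{-u}$,
\[
    \EE[Z_i\mid c_1,\ldots,c_{i-1}]
    \le 2^{-t_{i-1}}\Bigl(1-\frac{p_{i-1}}2\Bigr)e^{ip_{i-1}/2}
    \le 2^{-t_{i-1}}e^{(i-1)p_{i-1}/2}
    =Z_{i-1}.
\]
Thus $\EE Z_n\le1$. By Markov's inequality, $Z_n\le1/\delta$ with probability at least $1-\delta$. Taking logarithms gives \eqref{eq:nested}.
\end{proof}

\subsection{Proofs for Subsection~\ref{subsec:learning}}
\label{app:proof-main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $x_0$. For a slice $V=x_0+\range(U)$, the lifted solutions of the reduced LP are the minimizers of $c^\top x$ over $\X\cap V$. They always lie in $V$, and they form the set $\X^\star(c)\cap V$ whenever this set is nonempty. Therefore
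\begin{equation}
\label{eq:contain}
    \Exact(U,x_0,c)\iff\X^\star(c)\subseteq V.
\end{equation}
Let $V_i:=x_0+\range(U_i)$ be the slice at the end of round $i$, so that $V_0\subseteq\cdots\subseteq V_n$.

\smallskip
\noindent\textit{(i) Rank and training costs.}
If the polytope $\X^\star(c_i)$ is not contained in a slice, then one of its vertices lies outside the slice, so the algorithm is well defined. Each new column is a difference of two points of $\X^\star(\C)$ and raises the rank by one. Hence the columns lie in $\Wstar$, at most $\dstar$ are appended, and the algorithm terminates. Every hard sample contributes a column, so $|T_n|\le\rank(U_n)\le\dstar$. Round $i$ ends with $\X^\star(c_i)\subseteq V_i\subseteq V_n$, which gives $\Exact(U_n,x_0,c_i)$ by \eqref{eq:contain}.

\smallskip
\noindent\textit{(ii) The certificate.}
The sets $B_i:=\{c:\X^\star(c)\nsubseteq V_i\}$ decrease with $i$, and $B_i$ is determined by $c_1,\ldots,c_i$.\footnote{Whichever vertices are chosen, $V_i$ is the affine hull of $\{x_0\}\cup\X^\star(c_1)\cup\cdots\cup\X^\star(c_i)$, since it contains this set and is spanned by points of it. The map $c\mapsto\X^\star(c)$ takes finitely many values and is determined by comparing $c^\top x$ among the vertices $x$ of $\X$. This gives the measurability required in Lemma~\ref{lem:nested}.} The while-condition says that $i\in T_n$ exactly when $c_i\in B_{i-1}$, so $t_n=|T_n|$. By \eqref{eq:contain}, $P_c(B_n)$ is the probability that $\Exact(U_n,x_0,c)$ fails. Lemma~\ref{lem:nested} and $|T_n|\le\dstar$ now give \eqref{eq:new}.

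\smallskip
\noindent\textit{(iii) Running time.}
Each test either ends a round or adds a column, so there are at most $n+\dstar$ tests. To perform one at rank $r$, solve an LP for $v=\min_{x\in\X}c_i^\top x$ and compute a basis $a_1,\ldots,a_{d-r}$ of $\range(U_i)^\perp$. Minimize and maximize each $a_j^\top(x-x_0)$ over $\X^\star(c_i)=\{x\in\X:c_i^\top x=v\}$. Containment holds exactly when all $2(d-r)$ values are zero. Otherwise, an optimal vertex with nonzero value lies outside the slice and can be appended.
\end{proof}

\subsection{Proofs for Subsection~\ref{subsec:prior}}
\label{app:proof-prior}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
Condition on the pilot and the anchor. Let $V_i$ be the slice after the first $i$ of all $n$ draws, where a discarded draw changes nothing. Apply Lemma~\ref{lem:nested} to
\[
    B_i:=\{c\in\widehat\C:\X^\star(c)\nsubseteq V_i\}.
\]
Here $t_n$ counts the retained hard samples, so $t_n\le\widehat d_\star$ by step~(i) above with $\widehat\C$ in place of $\C$. Thus $P_c(B_n)\le\frac2n(\widehat d_\star\log2+\log(1/\delta_1))$ except with probability $\delta_1$. Also, $P_c(c\notin\widehat\C)\le\rho$ except with probability $\delta_0$. By \eqref{eq:contain}, exactness can fail only if $c\in B_n$ or $c\notin\widehat\C$, and the claim follows.
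\end{proof}

\paragraph{The calibrated prior.}
For completeness, we verify the construction in \citet[Proposition~13]{yb}, using the same argument of \citet{wilks} that they use. Let $\rho,\delta_0\in(0,1)$. Condition on a measurable real-valued score $s$ with convex sublevel sets, fitted on separate data. Let $S_{(1)}\le\cdots\le S_{(m)}$ be the scores of $m$ fresh i.i.d.\ costs, and put $S_{(m+1)}=\infty$. Take the least $k\in\{1,\ldots,m+1\}$ with $\PP[\operatorname{Bin}(m,1-\rho)\ge k]\le\delta_0$, and set $\widehat\C=\{c:s(c)\le S_{(k)}\}$.

Let $q:=\min\{u:P_c(s\le u)\ge1-\rho\}$, so that $P_c(s<q)\le1-\rho$. If $P_c(\widehat\C)<1-\rho$, then $S_{(k)}<q$, and so at least $k$ of the $m$ scores are below $q$. By the choice of $k$, this has probability at most $\delta_0$. Hence $\widehat\C$ is a convex $(\rho,\delta_0)$-estimated prior.

\section{Certificates for Integer Programming}
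\label{app:ip}

Let $\X_I=\{x\in\mathbb Z^d:Ax\le b\}$ be finite and nonempty. Replace $\X$ by $\X_I$ in all definitions, so that the reduced problem requires $x_0+Uz\in\X_I$. In Algorithm~\ref{alg:learn}, let $x$ be any point of $\X_I^\star(c_i)$ outside the current slice. The next statement contains Theorem~16 of \citet{yb}.

\begin{corollary}[Integer programs]
\label{cor:ip}
Theorems~\ref{thm:main} and~\ref{thm:prior} hold for $\X_I$, with IP solves and an IP oracle in place of their LP counterparts.
\end{corollary}

\begin{proof}
Appendix~\ref{app:proofs} uses the polytope structure only to attain minima, to choose the appended point among the vertices, and to see that finitely many linear comparisons determine the optimizer set. The first and third properties hold because $\X_I$ is finite, and the second is no longer required. The optimization problems in step~(iii) now range over $\X_I$ and $\{x\in\X_I:c_i^\top x=v\}$, so they are IPs.
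\end{proof}

\end{document}
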